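# Continuity of optimal metrics and applications: planar traffic congestion with finitely many landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the metrics that maximize geodesic distances between finitely many landmarks of a planar domain, under an integral penalty of power growth $p>2$. They describe Wardrop equilibria of congested traffic with prescribed origins and destinations, where several flows cross. We prove that they are continuous away from the landmarks and the boundary. This follows from a local theorem, valid for any finite number of flows and for $C^2$ congestion laws of any power growth, which may depend on the position. The theorem gives a logarithmic modulus of continuity. For analytic laws the traffic intensity is analytic on a dense open set, and for power laws with fixed demands we compute its exact blow-up at interior landmarks. Finiteness is essential: no modulus is uniform in the number of landmarks, and for the linear law a continuum of landmarks can produce a discontinuous metric.

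**Mathematics Subject Classification** 49N60 · 35J70 · 49Q22 · 90B20

## 1 Introduction

This paper deals with the regularity of Riemannian metrics that are optimal for an energy built from geodesic distances. Benmansour, Carlier, Peyré and Santambrogio [3] compute such metrics with the Subgradient Marching algorithm. Their discretization samples the metric on a grid and solves an Eikonal equation, whereas the existence theory only provides an $L^p$ function.

We show that the optimal metric of their congestion problem is continuous away from the landmarks.

### 1.1 Optimal metrics between landmarks

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain and $X=\{x_s\}_{s=0}^{P-1}\subset\overline\Omega$ a set of landmarks. The problem of [3] is

$$\min_{\xi\in\mathcal C}\ \mathcal E(\xi)=\sum_{s<t}\mathcal E_{s,t}\big(d_\xi(x_s,x_t)\big)+J(\xi).\tag{1.1}$$

For $0\le\xi\in L^p(\Omega)$ and $p>2$, we define the distance through potentials:

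$$d_\xi(x,y)=\max\{u(y)-u(x)\ ;\ u\in W^{1,p}(\Omega),\ |\nabla u|\le\xi\ \text{a.e.}\}.\tag{1.2}$$

For continuous $\xi$ this is the usual geodesic distance.

*Congestion laws.* Let $1<q<\infty$ and $p=q/(q-1)$. A congestion law gives the cost $g(x,\rho)\ge0$ per unit length at a point where the traffic intensity is $\rho\ge0$. We assume that $g$ is continuous, that it is $C^2$ for $\rho>0$, and that for some constants $\lambda\ge1$ and $\kappa,b\ge0$,

$$\begin{gathered}g(x,0)\le\kappa,\qquad \lambda^{-1}\rho^{q-1}\le\rho\,\partial_\rho g\le\lambda\rho^{q-1},\qquad \rho^2|\partial_\rho^2g|\le\lambda\rho^{q-1},\\ |\nabla_xg|\le bg,\qquad|\nabla_x^2g|\le b^2g,\qquad|\nabla_x\partial_\rho g|\le b\,\partial_\rho g.\end{gathered}\tag{1.3}$$

Set $H(x,\rho)=\int_0^\rho g(x,t)\,dt$ and $H^*(x,\xi)=\sup_{\rho\ge0}(\xi\rho-H(x,\rho))$. We take

$$J(\xi)=\int_\Omega H^*(x,\xi(x))\,dx,\qquad\mathcal C=\{\xi\in L^p(\Omega)\ ;\ \xi\ge g(\cdot,0)\}.\tag{1.4}$$

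With linear interactions $\mathcal E_{s,t}(d)=-w_{s,t}d$, the minimizer is the Wardrop equilibrium metric for the demands $w_{s,t}=w_{t,s}\ge0$ [2,8]. The example of [3, Sect. 4.2] has $g=\sqrt\rho$, $p=3$ and $J=\frac13\int\xi^3$.

### 1.2 Previous works

*Prescribed origins and destinations.* Carlier, Jimenez and Santambrogio [8] prove the existence of equilibria. Since their metric is only in $L^p$, they have to extend the notion of geodesic distance. Numerical approximation is studied in [2,3]. We know of no published continuity theorem for this model with two or more crossing flows.

*A single flow.* If the coupling between origins and destinations is also optimized, the traffic is one vector field and solves a scalar degenerate elliptic equation. Boundedness and Sobolev estimates are proved in [5], and anisotropic variants are studied in [13]. Continuity is due to Santambrogio and Vespri [18] in the plane and to Colombo and Figalli [9] in all dimensions. These results allow distributed sources, which we do not consider.

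*Systems.* Bögelein, Duzaar, Giova and Passarelli di Napoli [4] extend continuity to systems whose integrand depends on the Euclidean norm of the whole gradient matrix. Problem (1.1) leads instead to $H^*(x,\max_j|\nabla u_j|)$. This integrand is neither differentiable nor strictly convex, even for large gradients.

*Minimal area metrics.* For $g=\rho$, the same optimality conditions appear in the convex programs of Headrick and Zwiebach [14], where crossing bands of geodesics are also the main difficulty. One configuration with two bands is analyzed in [19].

### 1.3 Equilibria with several flows

An *equilibrium with $m$ flows* in an open set $U\subset\mathbb R^2$ consists of vector fields $\sigma_j\in L^q_{\rm loc}$ and potentials $u_j\in W^{1,p}_{\rm loc}$, $1\le j\le m$, such that

$$\operatorname{div}\sigma_j=0,\quad \rho=\sum_j|\sigma_j|,\quad\xi=g(x,\rho),\quad|\nabla u_j|\le\xi,\quad\sigma_j\cdot\nabla u_j=\xi|\sigma_j|.\tag{1.5}$$

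The last two conditions say that each flow follows geodesics. This local definition makes sense for every $1<q<\infty$.

*Difficulty and method.* The function $W=\rho^{q/2}$ belongs to $H^1$, which just fails to imply continuity. Its oscillations $E_k$ at the scales $2^{-k}$ satisfy an estimate of the form $\sum_{k\ge n}E_k^2\le C/n$. This allows $E_k=1/k$, which is not summable, but any gain of a power would suffice.

The gain comes from the finiteness of $m$. At small scales, almost all the traffic moves in $m$ narrow ranges of directions. At frequencies that are not orthogonal to these directions, the linearized equation for $W$ is elliptic. The other frequencies fill thin cones, and contribute little to point values.

*Borrowed tools.* The $H^1$ estimate adapts the duality method of Brenier [6] and Santambrogio [17]. The recursion on angular moments follows Guillemin and Kazhdan [12]. The comparison of two rays is classical in Monge's problem [7]. The splitting of frequencies is the one used for averaging lemmas [11].

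### 1.4 Contributions

The main result is Theorem 3.3. For every planar equilibrium with finitely many flows and a law satisfying (1.3), the intensity, the metric, and the distribution of traffic among unoriented directions are continuous.

Section 4 deduces that, for $p>2$ and non-increasing interactions, every minimizer of (1.1), (1.4) is continuous in $\Omega\setminus X$. For the example of [3], the metric is moreover analytic on a dense open set, and at each interior landmark

$$|x-x_s|\,\xi(x)^2\longrightarrow\frac1{2\pi}\sum_{t\ne s}w_{s,t}\qquad\text{as }x\to x_s .$$

Section 4.4 shows that the finiteness assumption cannot be dropped.

## 2 A kinetic equation for equilibria

We fix an equilibrium. In this section, constants $C$ depend only on $q$ and $\lambda$.

Write $\tau(\theta)=(\cos\theta,\sin\theta)$, $\tau^\perp=\tau'(\theta)$ and $\sigma_j=|\sigma_j|\tau(\theta_j)$. The distribution of directions at $x$ is the probability measure

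$$\nu_x=\rho^{-1}\sum_j|\sigma_j|\,\delta_{\theta_j},\qquad\text{and we write}\qquad\langle\psi\rangle=\int\psi\,d\nu_x .$$

Let $W=\rho^{q/2}$ and $G(x,w)=g(x,w^{2/q})$, so that $\xi=G(x,W)$. Put $\beta=w\,\partial_wG/G$ and $B=\nabla_xG/G$. By (1.3),

$$C^{-1}w^{2/p}\le w\,\partial_wG\le Cw^{2/p},\quad 0<\beta\le C,\quad|w\,\partial_w\beta|\le C,\quad|\nabla_x\beta|+|B|\le Cb.\tag{2.1}$$

These functions are evaluated at $(x,W(x))$ unless stated otherwise. Where $W=0$, we take $\nu_x$ uniform, $\beta=0$ and $B=0$.

### 2.1 Energy estimate

For a Lipschitz function $\chi$ with compact support in $U$, set

$$I(\chi)=\int(\kappa^p+W^2)\,(|\nabla\chi|^2+b^2\chi^2).$$

**Proposition 2.1** *One has $W\in H^1_{\rm loc}(U)$ and $\int\chi^2|\nabla W|^2\le CI(\chi)$.*

*Proof* By approximation we may take $\chi$ smooth. Integrals are taken over a compact neighborhood of its support. For a unit vector $e$ and small $h$, let $\Phi_h(x)=x+h\chi(x)e$ and $J_h=\det D\Phi_h$. Define $\sigma_j^h$ by $\sigma_j^h\circ\Phi_h=D\Phi_h\,\sigma_j/J_h$. These fields are divergence free, and their intensity $\rho^h$ satisfies

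$$\rho^h\circ\Phi_h=\rho S_h,\qquad S_h=\langle|\tau+h(\tau\cdot\nabla\chi)e|\rangle/J_h .$$

Since $\sigma_j^h-\sigma_j$ has compact support, (1.5) gives

$$\int\xi\rho^h\ge\sum_j\int\sigma_j^h\cdot\nabla u_j=\sum_j\int\sigma_j\cdot\nabla u_j=\int\xi\rho .$$

The lower bound on $\partial_\rho g$ implies

$$H(x,\rho^h)-H(x,\rho)-\xi(\rho^h-\rho)\ge C^{-1}|(\rho^h)^{q/2}-W|^2 .$$

Hence $A(h)=\int H(x,\rho^h)$ satisfies $A(h)-A(0)\ge C^{-1}\int|(\rho^h)^{q/2}-W|^2$.

On the other hand, $A(h)=\int H(\Phi_h,\rho S_h)J_h$, with $S_0=1$ and $|\partial_h^lS_h|\le C|\nabla\chi|^l$ for $l=1,2$. From (1.3) and $\kappa\rho\le\kappa^p+W^2$ we get $|A''|\le CI(\chi)$. Since $A$ is minimal at $0$, it follows that $A(h)-A(0)\le Ch^2I(\chi)$. Changing variables and using $|S_h^{q/2}-1|\le C|h||\nabla\chi|$, we obtain

$$\int|W\circ\Phi_h-W|^2\le Ch^2I(\chi).$$

Cutoffs equal to $1$ on a given compact set show that $W\in H^1_{\rm loc}$. Letting $h\to0$ gives the inequality. □

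### 2.2 Differentiation along the flows

Define $Z=\partial_wG\,\nabla W+\nabla_xG=\xi\,(\beta\nabla W/W+B)$ on $\{W>0\}$, and $Z=0$ elsewhere. This field plays the role of $\nabla\xi$, and $\rho Z\in L^1_{\rm loc}$. Let $D_hf=(f(\cdot+he)-f)/h$.

**Lemma 2.2** *For each $j$ and $e$, one has $\sigma_j\cdot\nabla D_hu_j\to|\sigma_j|\,Z\cdot e$ in $L^1_{\rm loc}$ as $h\downarrow0$. In particular,*

$$\operatorname{div}(\partial_eu_j\,\sigma_j)=|\sigma_j|\,Z\cdot e.\tag{2.2}$$

*Proof* With $W_h=W(\cdot+he)$, write

$$\rho D_h\xi=\rho\,\frac{G(x+he,W_h)-G(x,W_h)}h+A_h\,D_hW,$$

where $A_h$ is $\rho$ times the divided difference of $G(x,\cdot)$ between $W$ and $W_h$.

The first term is bounded by $Cb|e|\rho(\kappa+W_h^{2/p})$, which is uniformly integrable, and it converges in measure. By (2.1) and $2/p+2/q=2$, we have $|A_h|\le C(W+W_h)$. Hence $A_h\to\rho\,\partial_wG$ in $L^2_{\rm loc}$. Since $D_hW\to\partial_eW$ in $L^2_{\rm loc}$, we conclude that $\rho D_h\xi\to\rho Z\cdot e$ in $L^1_{\rm loc}$. The same then holds with $|\sigma_j|\le\rho$ in place of $\rho$.

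By (1.5), the defect $\Delta_h=|\sigma_j|D_h\xi-\sigma_j\cdot\nabla D_hu_j$ is nonnegative. For a test function $\chi\ge0$, an integration by parts gives

$$\int\chi\Delta_h\longrightarrow\int\chi|\sigma_j|\,Z\cdot e+\int\partial_eu_j\,\sigma_j\cdot\nabla\chi .$$

The limit is nonnegative for every $e$ and linear in $e$. It is therefore zero, and $\Delta_h\to0$ in $L^1_{\rm loc}$. □

**Proposition 2.3** *For every $\Psi(x,\theta)\in C_c^\infty(U\times\mathbb R/2\pi\mathbb Z)$,*

$$\int W\big\langle\tau\cdot\nabla_x\Psi+\partial_\theta\Psi\,\tau^\perp\cdot B\big\rangle+\int\big\langle(1-\tfrac2q)\Psi\tau+\beta\,\partial_\theta\Psi\,\tau^\perp\big\rangle\cdot\nabla W=0.\tag{2.3}$$

*Proof* Let $F(x,z)\in C_c^1(U\times\mathbb R^2)$, and let $z_h$ be the vector of the two coordinate difference quotients of $u_j$. Test $\operatorname{div}\sigma_j=0$ against $F(x,z_h(x))$. By Lemma 2.2, the limit is

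$$\int\sigma_j\cdot\nabla_xF(x,\nabla u_j)+|\sigma_j|\,Z\cdot\nabla_zF(x,\nabla u_j)=0 .$$

Take $F=\Psi(x,\arg z)f(w)$, where $w$ solves $G(x,w)=|z|$ and $f\in C_c^1(0,\infty)$, and extend $F$ by zero. Where $\sigma_j\neq0$ we have $\nabla u_j=\xi\tau(\theta_j)$. Summing over $j$ therefore gives

$$\int\rho\,\big\langle f(W)\,\tau\cdot\nabla_x\Psi+f'(W)\Psi\,\tau\cdot\nabla W+f(W)\,\partial_\theta\Psi\,\tau^\perp\cdot Z/\xi\big\rangle=0 .$$

Now choose $f(w)=\eta(w)w^{1-2/q}$, and let $\eta\to1$ and $w\eta'\to0$ pointwise and boundedly on $(0,\infty)$. Since $\nabla W=0$ a.e. on $\{W=0\}$, dominated convergence yields (2.3). □

### 2.3 Angular moments

For $l\ge0$ let $M_l=W\langle e^{2il\theta}\rangle$, so that $M_0=W$ and $|M_l|\le W$. We collect these moments in the $\ell^2$-valued map $\mathbf M=((1+l)^{-3}M_l)_{l\ge0}$.

**Lemma 2.4** *One has $\mathbf M\in H^1_{\rm loc}$ and $\int\chi^2|\nabla\mathbf M|^2\le CI(\chi)$.*

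*Proof* In complex notation, $\tau\cdot\nabla=e^{i\theta}\partial_z+e^{-i\theta}\partial_{\bar z}$. Apply (2.3) to the product of a test function and $\psi_l=e^{i(2l+1)\theta}$. This gives

$$\partial_zM_{l+1}+\partial_{\bar z}M_l=\big\langle(1-\tfrac2q)\psi_l\tau+\beta\psi_l'\tau^\perp\big\rangle\cdot\nabla W+W\langle\psi_l'\tau^\perp\rangle\cdot B .\tag{2.4}$$

For $f\in L^2(\mathbb R^2)$, Plancherel's identity gives $\|\nabla f\|_2=2\|\partial_zf\|_2=2\|\partial_{\bar z}f\|_2$. With Proposition 2.1, we deduce

$$\|\nabla(\chi M_{l+1})\|_2\le\|\nabla(\chi M_l)\|_2+C(1+l)I(\chi)^{1/2}.$$

Thus $\|\chi\nabla M_l\|_2\le C(1+l)^2I(\chi)^{1/2}$, and we sum the weighted squares. □

## 3 Continuity of the metric

We measure oscillation by the scale invariant quantity

$$E(r)=r\Big(\frac1{|B_r|}\int_{B_r}|\nabla\mathbf M|^{3/2}\Big)^{2/3}.$$

The exponent is taken below $2$ so that much smaller scales carry little weight.

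Let $\alpha>0$ be small, depending on $q$ and $\lambda$, and set $R=\alpha^{-3/2}$ and $L=\alpha^{-4}$. In Sects. 3.1 and 3.2, the equilibrium is defined near $\overline{B_{4L}}$ and satisfies

$$\frac1{|B_{4L}|}\int_{B_{4L}}W=1,\qquad E(4L)\le\varepsilon\le\alpha^N,\qquad4Lb\le\varepsilon^2.\tag{3.1}$$

We write $A\lesssim A'$ when $A\le C\alpha^{-N_0}A'$ with an absolute exponent $N_0$. Only finitely many exponents $N_0$ occur, and none depends on $N$. We fix $N$ to exceed all of them by at least $8$. Constants may now depend on $m$, but never on $\kappa$, $\alpha$ or $\varepsilon$.

Let $\overline{\mathbf M}$ be the mean of $\mathbf M$ on $B_{4L}$. The Sobolev–Poincaré inequality gives

$$\|\nabla\mathbf M\|_{L^{3/2}(B_{4L})}+\|\mathbf M-\overline{\mathbf M}\|_{L^s(B_{4L})}\lesssim\varepsilon\qquad(1\le s\le6).\tag{3.2}$$

In particular, $\|W-1\|_{L^s(B_{4L})}\lesssim\varepsilon$ for these $s$.

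### 3.1 Concentration of the directions

**Lemma 3.1** *Under (3.1), there is a set $\Theta$ of at most $2m$ angles, invariant under $\theta\mapsto\theta+\pi$, such that $\vartheta(x)=\nu_x\{\theta\,;\,\operatorname{dist}(\theta,\Theta)>\alpha\}$ satisfies*

$$\int_{B_{2R}}(1+W)\,\vartheta\lesssim\varepsilon^{3/2}.\tag{3.3}$$

*Proof* Fix $j$, and write $\sigma=\sigma_j$, $u=u_j$, $\tau=\tau(\theta_j)$. Let $\xi_1=G(0,1)$, so that $\xi_1\ge C^{-1}$.

*An upper bound for the potential.* By (2.1),

$$|\nabla u|\le\xi_1(1+v),\qquad v=C(\varepsilon^2+|W-1|+|W-1|^2),\qquad\|v\|_{L^3(B_{4L})}\lesssim\varepsilon .$$

The mollification of $u$ at scale $1$ therefore has gradient at most $\xi_1(1+1/L)$ in $B_{3L}$. By Morrey's inequality, $u$ is continuous and differs from its mollification by at most $C\xi_1$. Hence

$$|u(y)-u(y')|\le\xi_1(|y-y'|+C)\qquad(y,y'\in B_{3L}).\tag{3.4}$$

*Decomposition into rays.* Cutting off a stream function, we extend $\sigma|_{B_{3L}}$ to a compactly supported divergence free field $\tilde\sigma$. The measure $|\tilde\sigma|dx$ is a stationary solution of the continuity equation with the bounded velocity $\tilde\sigma/|\tilde\sigma|$. The superposition principle [1, Theorem 8.2.1] provides a finite measure $Q$ on the integral curves $\gamma:[-L,L]\to\mathbb R^2$ of this velocity, whose marginal at each time is $|\tilde\sigma|dx$.

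Restrict $Q$ to the curves with $\gamma_0\in B_{2R}$. They stay in $B_{2L}$, so for $f\ge0$,

$$\iint_{-L}^Lf(\gamma_t)\,dt\,dQ\le2L\int_{B_{2L}}f\rho .\tag{3.5}$$

Convergence in $L^p$ implies convergence in $L^1(\rho\,dx)$. By mollification, a given $W^{1,p}$ function therefore obeys the chain rule along $Q$-a.e. curve, between time $0$ and a.e. time $t$. We apply this to $u$ and to its difference quotients, and use Lemma 2.2. For $Q$-a.e. $\gamma$ and a.e. $t$,

$$u(\gamma_L)-u(\gamma_{-L})=\int_{-L}^L\xi(\gamma_s)\,ds,\qquad(\xi\tau)(\gamma_t)-(\xi\tau)(\gamma_0)=\int_0^tZ(\gamma_s)\,ds.\tag{3.6}$$

*Most rays are straight.* Call $\gamma$ good if (3.6) holds and

$$|\xi(\gamma_0)-\xi_1|\le\xi_1/L,\qquad\int_{-L}^L|Z(\gamma_t)|\,dt\le\xi_1/L .$$

If the first inequality fails, then $|W-1|\ge1/(CL)$ at $\gamma_0$, and so $\rho\le1+W^2\lesssim|W-1|^2$ there. These curves have mass $\lesssim\varepsilon^2$. For the second inequality, (2.1) gives

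$$\rho\,|Z/\xi_1|^{3/2}\le C(|\nabla W|^{3/2}+b^{3/2})\quad\text{on }\{W\le2\},$$

$$\rho\,|Z/\xi_1|\le C(|W-1||\nabla W|+|W-1|^2)\quad\text{on }\{W>2\}.$$

The right-hand sides have integrals $\lesssim\varepsilon^{3/2}$ and $\lesssim\varepsilon^2$. We use (3.5) and Markov's inequality on each part, with Hölder's inequality in $t$ for the first. The curves that are not good thus have mass $\lesssim\varepsilon^{3/2}$.

*Good rays are almost parallel.* Let $\gamma$ be good and $\tau_0=\tau(\gamma_0)$. By (3.6), $|(\xi\tau)(\gamma_t)-\xi_1\tau_0|\le2\xi_1/L$. Consequently

$$|\gamma_{\pm L}\mp L\tau_0|\le2R+4,\qquad u(\gamma_L)-u(\gamma_{-L})\ge\xi_1(2L-4).$$

Let $\tilde\gamma$ be another good curve, with initial direction $\tilde\tau_0$. Exchanging endpoints and using (3.4), we find

$$\xi_1(4L-8)\le[u(\gamma_L)-u(\tilde\gamma_{-L})]+[u(\tilde\gamma_L)-u(\gamma_{-L})]\le2\xi_1\big(L|\tau_0+\tilde\tau_0|+CR\big).$$

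Hence $|\tau_0-\tilde\tau_0|^2\le CR/L=C\alpha^{5/2}$. The initial directions of all good curves therefore lie within $\alpha$ of one angle $\theta_j^*$.

Take $\Theta=\{\theta_j^*,\theta_j^*+\pi\}_{j\le m}$. Summing over $j$ gives $\int_{B_{2R}}\rho\,\vartheta\lesssim\varepsilon^{3/2}$. Finally $1+W\le C(\rho+|W-1|^2)$, which proves (3.3). □

### 3.2 Estimate of one frequency band

Let $\mathcal S_0$ be the space of functions $\varphi$ with $\hat\varphi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. Let $\chi_R=\chi_1(\cdot/R)$, where $\chi_1\in C_c^\infty(B_2)$ is a fixed cutoff equal to $1$ on $B_1$.

**Proposition 3.2** *Under (3.1), for all $\varphi\in\mathcal S_0$, $l\ge0$ and $K\ge1$,*

$$\Big|\int\chi_R\,\varphi\,M_l\Big|\le C\big(\alpha^{1/6}E(2R)+\alpha^{-N}\varepsilon^{3/2}+\alpha^K\big),\tag{3.7}$$

*where $C$ depends only on $m,q,\lambda,\varphi,l,K$.*

*Proof* We call a term negligible if it is bounded by $C(\alpha^{-N}\varepsilon^{3/2}+\alpha^K)$. Every kernel used below is $\lesssim(1+\alpha|x|)^{-K'}$ for all $K'$, with a constant depending on $K'$. Since $\alpha R=\alpha^{-1/2}$ and $\int_{B_{2R}}W\lesssim1$, all terms in which a derivative falls on $\chi_R$ are negligible.

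We first treat $l=0$. Choose two smooth angular cutoffs with values in $[0,1]$, whose derivatives of order $n$ are $O(\alpha^{-n})$:

- $\omega(\theta)$ is $\pi$-periodic, equals $1$ within $\alpha$ of $\Theta$, and vanishes beyond $2\alpha$.
- $\tilde\omega(\zeta)$ is homogeneous of degree $0$ in the frequency $\zeta$. It equals $1$ when the direction of $\zeta^\perp$ is within $3\alpha$ of $\Theta$, and vanishes beyond $4\alpha$.

Split $\varphi=\varphi_1+\varphi_2$, with $\hat\varphi_1=\tilde\omega\hat\varphi$.

*The thin cones.* Write $\varphi_1=\operatorname{div}Y$, where $\hat Y=-i\zeta|\zeta|^{-2}\hat\varphi_1$. The function $\hat Y$ is bounded, and its support has area at most $Cm\alpha$. The Hausdorff–Young inequality gives $\|Y\|_3\le C\alpha^{2/3}$. Up to a negligible term,

$$\Big|\int\chi_R\varphi_1W\Big|\le\|Y\|_3\|\nabla W\|_{L^{3/2}(B_{2R})}\le C\alpha^{2/3}R^{1/3}E(2R)=C\alpha^{1/6}E(2R).$$

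*The elliptic symbol.* Let $\mu$ be the mean of $W\nu_x$ over $B_{4L}$, which is a probability measure, and let $\beta_1=\beta(0,1)$. On the supports of $\hat\varphi_2$ and $\omega$, we have $|\zeta\cdot\tau|\ge\alpha/C$. For these $\zeta$, define

$$s(\zeta)=1-(1-\tfrac2q)\int\omega\,d\mu+\beta_1\int\omega\,\frac{(\zeta\cdot\tau^\perp)^2}{(\zeta\cdot\tau)^2}\,d\mu\ \ge\ \min(1,2/q).\tag{3.8}$$

A derivative of order $n$ of the quotient is at most $C\alpha^{-n}$ times one plus the quotient. Hence $|\nabla^ns|\le C\alpha^{-n}s$, and $|\nabla^n(1/s)|\le C\alpha^{-n}$.

Define $f(x)$ and, for $\theta$ near the support of $\omega$, $\Psi_0(x,\theta)$ by

$$\hat f=\hat\varphi_2/s,\qquad\hat\Psi_0=\hat f/(i\zeta\cdot\tau).$$

Then $\tau\cdot\nabla_x\Psi_0=f$. Each derivative in $\zeta$ or $\theta$ costs at most a factor $C/\alpha$. So $f$, $\Psi_0$ and the first four $\theta$-derivatives of $\Psi_0$ have the decay stated above. Put

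$$V(x,\theta)=\omega\big[(1-\tfrac2q)\Psi_0\tau+\beta_1\,\partial_\theta\Psi_0\,\tau^\perp\big],\qquad\overline V(x)=\int V(x,\theta)\,d\mu(\theta).$$

The field $V$ is $\pi$-periodic in $\theta$. Since $\partial_\theta(\zeta\cdot\tau)^{-1}=-(\zeta\cdot\tau^\perp)(\zeta\cdot\tau)^{-2}$, the Fourier transform of $f-\operatorname{div}\overline V$ is $s\hat f$. In other words,

$$f-\operatorname{div}\overline V=\varphi_2.\tag{3.9}$$

*Linearization.* Apply (2.3) to $\Psi=\chi_R\,\omega\,\Psi_0$. Each of the following changes produces a negligible error.

1. Drop the term containing $B$. This costs $\lesssim b\int_{B_{2R}} W\lesssim\varepsilon^2$.
2. Replace $fW\langle\omega\rangle$ by $fW$. This costs $\lesssim\int_{B_{2R}}W\vartheta\lesssim\varepsilon^{3/2}$.
3. Drop the term containing $\omega'$. Since $0\le\vartheta\le1$, this costs
$$\lesssim\int_{B_{2R}}\vartheta|\nabla W|\le\|\vartheta\|_{L^1(B_{2R})}^{1/3}\|\nabla W\|_{L^{3/2}(B_{2R})}\lesssim\varepsilon^{3/2}.$$
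4. Replace $\beta$ by $\beta_1$. By (2.1), $|\beta-\beta_1|\le C(|W-1|+\varepsilon^2)$, so this costs $\lesssim\varepsilon^2$.
5. Replace $\langle V\rangle$ by $\overline V$. Write $\nu_x-\mu=(1-W)\nu_x+(W\nu_x-\mu)$ and expand $V$ in the functions $e^{2il\theta}$, $l\in\mathbb Z$. This gives
$$|\langle V\rangle-\overline V|\le C\|V(x,\cdot)\|_{C^3}\,|\mathbf M(x)-\overline{\mathbf M}|.$$
By (3.2), with exponents $3$ and $3/2$, the cost is $\lesssim\varepsilon^2$.

It follows that $\int\chi_R(fW+\overline V\cdot\nabla W)$ is negligible. By (3.9) and an integration by parts, so is $\int\chi_R\varphi_2W$. This proves (3.7) for $l=0$.

*Higher moments.* As in items 1, 4 and 5, the right-hand side of (2.4) equals $v_l\cdot\nabla W$ plus a function of $L^1(B_{2R})$ norm $\lesssim\varepsilon^2$. Here $v_l$ is a constant vector with $|v_l|\le C(1+l)$. Write $\varphi=\partial_z\phi$ with $\phi\in\mathcal S_0$, and test (2.4) against $\chi_R\phi$. Up to negligible terms,

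$$\int\chi_R\,\varphi\,M_{l+1}=-\int\chi_R\,(\partial_{\bar z}\phi)\,M_l+v_l\cdot\int\chi_R\,(\nabla\phi)\,W .$$

The result follows by induction on $l$. □

### 3.3 Summation over the scales

The class of equilibria has two invariances, which leave $q$ and $\lambda$ unchanged.

- The dilation $\sigma_j(rx)$, $u_j(rx)/r$ replaces $b$ by $rb$.
- The normalization $\sigma_j/t$, $u_j/t^{q-1}$, with the law $g(x,t\rho)/t^{q-1}$, divides both $W$ and $\kappa^{p/2}$ by $t^{q/2}$.

**Theorem 3.3** *There is an absolute constant $c>0$ with the following property. Consider an equilibrium with $m$ flows in $B_2\subset\mathbb R^2$, for a law satisfying (1.3) with $b\le1$. Suppose that $\Lambda=\kappa^{p/2}+\|W\|_{L^2(B_2)}$ is finite. Then each $M_l$, and in particular $W=M_0$, has a representative such that*

$$|M_l(x)|\le C\Lambda,\qquad|M_l(x)-M_l(y)|\le C\Lambda\Big(\log\frac4{|x-y|}\Big)^{-c}\qquad(x,y\in B_1),$$

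*with $C=C(m,q,\lambda,l)$.*

*Consequently, for any equilibrium with finitely many flows in a planar open set, $\rho$ and $\xi$ are continuous. So is $\sum_j|\sigma_j|\psi(\theta_j)$, for every continuous $\pi$-periodic function $\psi$.*

*Proof* Fix $x_0\in B_1$ and $M=M_l$, and let $B^k=B(x_0,2^{-k})$. Denote by $a_k$, $A_k^2$ and $m_k$ the means of $W$, $W^2$ and $M$ on $B^k$. Let $E_k$ be the quantity $E$ for this ball, and set

$$\Lambda_n=\kappa^{p/2}+\max_{0\le k\le n}A_k .$$

We may assume $\Lambda_n>0$, since otherwise $W=0$ on $B^0$. The Sobolev–Poincaré inequality gives

$$|a_{k+1}-a_k|+|A_k-a_k|\le CE_k.\tag{3.10}$$

*Decay of the energy.* Apply Lemma 2.4 to $\chi=\min\{1,n^{-1}\log_2(1/|x-x_0|)\}_+$. Each of the $n$ dyadic annuli contributes at most $C\Lambda_n^2/n^2$ to $I(\chi)$, and so does $B^n$. Therefore $\int_{B^n}|\nabla\mathbf M|^2\le C\Lambda_n^2/n$. Hölder's inequality on annuli gives

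$$E_k^{3/2}\le C\sum_{k'\ge k}2^{(k-k')/2}\Big(\int_{B^{k'}\setminus B^{k'+1}}|\nabla\mathbf M|^2\Big)^{3/4}.$$

By Young's convolution inequality in $\ell^{4/3}$,

$$\sum_{k\ge n}E_k^2\le C\Lambda_n^2/n.\tag{3.11}$$

With (3.10), this shows that $a_k\le C\Lambda_n$ for $n\le k\le2n$.

*One block of scales.* We claim that for $n$ larger than some $n_0(m,q,\lambda,l)$,

$$|m_k-m_{k'}|\le C\Lambda_nn^{-c}\qquad(n\le k,k'\le2n),\qquad c=\frac1{24(N+1)}.\tag{3.12}$$

Choose $\alpha$ to be a power of $1/4$ within a factor $4$ of $n^{-1/(4N+4)}$. Then $d=\log_2(2L/R)$ is an integer. Fix $\varphi_0$ with $\hat\varphi_0\in C_c^\infty$ equal to $1$ near the origin, so that $\int\varphi_0=1$ and $\varphi=4\varphi_0(2\,\cdot)-\varphi_0\in\mathcal S_0$. Define

$$M^{(k)}(y)=M\big(x_0+2^{-k}y/(4L)\big),\qquad T_k=\int\chi_R\,\varphi_0\,M^{(k)} .$$

Poincaré's inequality and the decay of $\varphi_0$ give, for $k$ in the block,

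$$|T_k-m_k|\le C(\alpha^{-8}E_k+\alpha a_k)\le C\alpha\Lambda_n,\qquad T_{k+1}-T_k=\int\chi_R\,\varphi\,M^{(k)}+O(\alpha^Ka_k).\tag{3.13}$$

Call $k$ active if $a_k\ge\alpha\Lambda_n$, and put $\varepsilon_k=E_k+2^{-k/2}a_k$. For active $k$, (3.11) gives $\varepsilon_k/a_k\le Cn^{-1/2}/\alpha\le\alpha^N$. After we dilate $B^k$ to $B_{4L}$ and divide $W$ by $a_k$, condition (3.1) holds with $\varepsilon=\varepsilon_k/a_k$. Proposition 3.2 yields

$$|T_{k+1}-T_k|\le C\big(\alpha^{1/6}E_{k+d}+\alpha^{-N}\varepsilon_k^{3/2}a_k^{-1/2}+\alpha^Ka_k\big).$$

By (3.11) and Hölder's inequality, the sums over the block satisfy

$$\sum E_{k+d}\le C\Lambda_n,\qquad\sum\varepsilon_k^{3/2}\le C\Lambda_n^{3/2}n^{-1/2}.$$

Taking $K=4N+5$, we obtain

$$\sum_{k\text{ active}}|T_{k+1}-T_k|\le C\Lambda_n\big(\alpha^{1/6}+\alpha^{-N-1/2}n^{-1/2}+n\alpha^K\big)\le C\alpha^{1/6}\Lambda_n .$$

If $k$ is not active, then $|m_k|\le a_k<\alpha\Lambda_n$ and $|m_{k+1}|\le4a_k$. So both $T_k$ and $T_{k+1}$ are $O(\alpha\Lambda_n)$.

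To compare two indices of the block, we sum the increments before the first inactive index between them and after the last one. If there is no inactive index, we sum all the increments. In both cases $|T_k-T_{k'}|\le C\alpha^{1/6}\Lambda_n$. With (3.13), this proves (3.12).

*Conclusion.* For $M=W$, the estimates (3.10)–(3.12) give $\Lambda_{2n}\le(1+Cn^{-c})\Lambda_n$. These factors have a finite product along $n=n_0,2n_0,4n_0,\dots$, and $\Lambda_{n_0}\le C\Lambda$. Hence $\Lambda_n\le C\Lambda$ for all $n$.

Summing (3.12) over successive blocks now shows that $m_k$ converges for every $x_0$. Its limit $M(x_0)$ defines a representative of $M$, and $|M(x_0)-m_k|\le C\Lambda k^{-c}$. If $|x-y|\le2^{-k}$, the means of $M$ on $B(y,2^{-k})$ and $B(x,2^{1-k})$ differ by at most $C\Lambda k^{-1/2}$, by Poincaré's inequality and (3.11). This proves the estimates.

By dilation, $W$ and all the $M_l$ are continuous for any equilibrium, and so are $\rho$ and $\xi=g(x,\rho)$. The function $\rho\langle e^{2il\theta}\rangle$ equals $\rho M_l/W$ where $W>0$ and is bounded in modulus by $\rho$, so it is continuous too. Uniform approximation by trigonometric polynomials gives the last assertion. □

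## 4 Applications

### 4.1 Continuity of optimal metrics

**Theorem 4.1** *Let $p>2$, let $g$ satisfy (1.3) in $\Omega$, and let the functions $\mathcal E_{s,t}:[0,\infty)\to\mathbb R$ be non-increasing. Every minimizer $\xi$ of (1.1), (1.4) is the metric of an equilibrium with $P(P-1)/2$ flows in $\Omega\setminus X$. It is therefore continuous there. If $\Omega$ is a rectangle and $g$ does not depend on $x$, then $\xi$ is continuous on $\overline\Omega\setminus X$.*

*Proof* For each pair $j=(s,t)$, choose $u_j$ attaining $d_\xi(x_s,x_t)$ in (1.2). Any family $\tilde u$ with the same values on $X$ defines the metric

$$\tilde\xi=\max\big(g(\cdot,0),\max_j|\nabla\tilde u_j|\big)\in\mathcal C .$$

Its distances between landmarks are at least those of $\xi$, so $J(\tilde\xi)\ge J(\xi)$.

The function $H^*(x,\cdot)$ vanishes up to $g(x,0)$ and is strictly increasing afterwards. For $\tilde u=u$ we have $\tilde\xi\le\xi$, and hence $\tilde\xi=\xi$. Thus $u$ minimizes $\int H^*(x,\max_j|\nabla u_j|)$ among families with the same values on $X$.

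This integral is a finite continuous convex function of $\nabla u\in L^p$. It therefore has a subgradient $\sigma\in L^q$ at $\nabla u$ that annihilates the gradients of families vanishing on $X$. So each $\sigma_j$ is divergence free, with no flux through $\partial\Omega$, away from $X$. Subgradients of integral functionals are pointwise subgradients [16], and the conjugate integrand is $H(x,\sum_j|\sigma_j|)$. Hence, almost everywhere,

$$\sum_j\sigma_j\cdot\nabla u_j=H(x,\rho)+H^*(x,\xi)\ge\rho\,\xi\ge\sum_j\sigma_j\cdot\nabla u_j .$$

The equality cases give (1.5), and Theorem 3.3 applies. In a rectangle, reflecting $u_j$ and $\sigma_j$ across the sides gives an equilibrium near each point of $\partial\Omega\setminus X$. □

For linear interactions, (1.1) amounts to minimizing over all $u$ the coercive convex functional

$$\int H^*(x,\max_j|\nabla u_j|)-\sum_{s<t}w_{s,t}\big(u_{s,t}(x_t)-u_{s,t}(x_s)\big).$$

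A minimizer therefore exists, and $\xi$ is unique because $J$ is strictly convex on $\mathcal C$. The argument above then provides flows with $\operatorname{div}\sigma_{s,t}=w_{s,t}(\delta_{x_s}-\delta_{x_t})$.

### 4.2 Traffic near a landmark

To leading order, traffic near an interior landmark is isotropic, wherever the other landmarks lie.

**Theorem 4.2** *Let $g=\kappa+\rho^{q-1}$ with $1<q<2$, and let the interactions be linear. At each landmark $x_s\in\Omega$,*

$$\lim_{x\to x_s}|x-x_s|\,\rho(x)=\frac1{2\pi}\sum_{t\ne s}w_{s,t}.$$

*Proof* Take $x_s=0$ and write $n=x/|x|$.

*Monotonicity.* Here $\rho Z=\nabla(\rho^q/p)$. Summing (2.2) over $j$ shows that the integrable tensor

$$T=\xi\rho\,\langle\tau\otimes\tau\rangle-p^{-1}\rho^q\,\mathrm{Id}$$

is divergence free in a punctured disc. Test it against $x\,\eta(|x|)$. A cutoff at radius $\delta$ costs at most $C\int_{B_\delta}|T|$, which tends to $0$. Hence $\int_{B_r}\operatorname{tr}T=r\int_{\partial B_r}Tn\cdot n$ for a.e. small $r$.

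Since $H=\kappa\rho+\rho^q/q$, we have $\operatorname{tr}T\ge(2-q)H$ and $Tn\cdot n=H-\xi\rho\langle(\tau\cdot n^\perp)^2\rangle$. Therefore

$$\frac d{dr}\Big(r^{q-2}\int_{B_r}H\Big)\ge r^{q-2}\int_{\partial B_r}\rho^q\langle(\tau\cdot n^\perp)^2\rangle .$$

For small $r$, this gives

$$\int_{B_r}\rho^q\le Cr^{2-q},\qquad\int_{B_r}|x|^{q-2}\rho^q\langle(\tau\cdot n^\perp)^2\rangle<\infty.\tag{4.1}$$

*Blow-up.* The fields $\sigma_j^r=r\sigma_j(r\,\cdot)$ and the potentials $u_j^r=r^{q-2}(u_j(r\,\cdot)-u_j(0))$ form equilibria, with $\kappa$ replaced by $r^{q-1}\kappa$. By (4.1) and Theorem 3.3, any sequence $r\to0$ has a subsequence along which:

- $\sigma_j^r\rightharpoonup\sigma_j^0$ in $L^q_{\rm loc}(\mathbb R^2)$;
- $u_j^r\to u_j^0$ locally uniformly in $\mathbb R^2$;
- $\rho^r\to\rho^0$ locally uniformly away from the origin.

By the second bound in (4.1), the fields $\sigma_j^0$ are radial, and the rescaled tensors converge to $(\rho^0)^q(n\otimes n-\mathrm{Id}/p)$ away from the origin. This limit is divergence free, which forces $\rho^0=a/|x|$ for a constant $a\ge0$. If $a=0$, all the $\sigma_j^0$ vanish, and so do all the $w_{s,t}$ with $t\ne s$.

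Suppose $a>0$, and let $\xi^0=(\rho^0)^{q-1}$. Then $|\nabla u_j^0|\le\xi^0$, and away from the origin $\xi^r|\sigma_j^r|=\operatorname{div}(u_j^r\sigma_j^r)$ converges weakly to $\sigma_j^0\cdot\nabla u_j^0\le\xi^0|\sigma_j^0|$. With weak lower semicontinuity, this gives $|\sigma_j^r|\rightharpoonup|\sigma_j^0|$. So the limit is an equilibrium away from the origin. In particular $\sigma_j^0=a_j(n)\,n/|x|$, with $\sum_j|a_j|=a$.

*The constant.* The metric $\xi^0$ is a cone of total angle $2\pi(2-q)<2\pi$. Let $D$ be the distance from its apex to the unit circle. Integration along radii shows that $u_j^0(n)=D\operatorname{sign}a_j(n)$ for a.e. $n$ with $a_j(n)\ne0$.

Any two points of the unit circle are at distance less than $2D$ in this cone. Hence each $a_j$ has a constant sign, and

$$2\pi a=\sum_j\Big|\int a_j\Big|=\sum_{t\ne s}w_{s,t}.$$

The limit does not depend on the subsequence, which proves the theorem. □

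### 4.3 Regions of smoothness

**Theorem 4.3** *Consider a planar equilibrium with finitely many flows. If $g$ satisfies (1.3) and is $C^\infty$ (respectively analytic) for $\rho>0$, then $\rho$ is $C^\infty$ (respectively analytic) on a dense open set.*

*Proof* There is nothing to prove in the interior of $\{W=0\}$. On $\{W>0\}$, view $\nu_x$ as a measure on $\mathbb R/\pi\mathbb Z$. By Theorem 3.3 it has a weakly continuous representative, which has at most $m$ atoms at every point. The number $\ell(x)$ of atoms is bounded and lower semicontinuous. It is therefore locally constant on a dense open subset of $\{W>0\}$.

Near a point of this subset, $W\nu_x=\sum_{j\le\ell}w_j\delta_{\phi_j}$, with continuous weights $w_j>0$ and continuous angles $\phi_j$ that are distinct modulo $\pi$. Both $w_j$ and $w_j\phi_j$ have the form $W\langle\psi\rangle$ with $\psi$ smooth and $\pi$-periodic. By Lemma 2.4, $w_j,\phi_j\in H^1_{\rm loc}$.

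In (2.3), use angular factors that change sign under $\theta\mapsto\theta+\pi$, equal $1$ or $\theta$ near $\phi_j$, and vanish near the other atoms. With $\tau_j=\tau(\phi_j)$ and $W=\sum_jw_j$, we get

$$\operatorname{div}(w_j\tau_j)=(1-\tfrac2q)\frac{w_j}W\,\tau_j\cdot\nabla W,\qquad\tau_j\cdot\nabla\phi_j=\tau_j^\perp\cdot\Big(\beta\frac{\nabla W}W+B\Big).\tag{4.2}$$

This system of $2\ell$ equations is elliptic. Indeed, let $(\dot w,\dot\phi)$ be in the kernel of its symbol at a real $\zeta\ne0$, and put $\dot W=\sum_j\dot w_j$. Whenever $\zeta\cdot\tau_j\ne0$,

$$\dot\phi_j=\beta\,\frac{\zeta\cdot\tau_j^\perp}{\zeta\cdot\tau_j}\,\frac{\dot W}W,\qquad\dot w_j=\frac{w_j}W\Big(1-\frac2q-\beta\,\frac{(\zeta\cdot\tau_j^\perp)^2}{(\zeta\cdot\tau_j)^2}\Big)\dot W .$$

If this holds for every $j$, summation gives $\dot W=0$, and all components vanish. Otherwise $\zeta\cdot\tau_j=0$ for exactly one $j$. The two equations with that index give $\dot W=0$ and $\dot\phi_j=0$. The other components then vanish by the formulas above, and so does $\dot w_j$.

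A continuous $H^1$ solution of (4.2) belongs to $W^{1,s}_{\rm loc}$ for all $s<\infty$, by the $L^s$ theory of elliptic systems with continuous coefficients. Schauder estimates then give smoothness. Smooth solutions of analytic elliptic systems are analytic [15, Chap. 6]. □

### 4.4 Dependence on the number of landmarks

Let $\Omega$ be the unit disc and $g=\rho^{q-1}$. For a finite positive measure $\Pi$ on $\partial\Omega\times\partial\Omega$, put

$$\mathcal E_\Pi(\xi)=\frac1p\int_\Omega\xi^p-\int d_\xi\,d\Pi .$$

Problem (1.1) with linear interactions corresponds to finitely supported $\Pi$.

**Proposition 4.4**

*(i) For each $p>2$, the minimizers with finitely supported $\Pi$ and $\|\xi\|_p\le2$ are not equicontinuous on $B_{1/2}$.*

*(ii) For $p=2$, there is a measure $\Pi$ such that every minimizing sequence of continuous metrics converges in $L^2$ to a bounded function with no continuous representative in $\Omega$.*

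*Proof* We use Santaló's formula, as in [10]. Let $\xi_0$ be a complete metric of nonpositive curvature on the plane, either smooth or a cone. Its geodesics are minimizing and leave $\Omega$. Let $F(x,\theta)\ge0$ be bounded over $\overline\Omega$ and constant along geodesics.

Weight the chords of $\Omega$ by the density $F\xi_0|\tau\cdot n|$ at their entry point and direction, where $n$ is the normal to $\partial\Omega$. By Santaló's formula, the resulting traffic has intensity $\xi_0\int F\,d\theta$. Suppose that this equals $\xi_0^{p-1}$, and let $\Pi$ be the distribution of the endpoints. Integrating $\xi$ along the chords gives

$$\int d_\xi\,d\Pi\le\int_\Omega\xi\,\xi_0^{p-1},\qquad\text{with equality for }\xi=\xi_0.\tag{4.3}$$

This holds for continuous $\xi$. For $p>2$ it holds for all $\xi\in L^p$, by the chain rule along almost every chord, applied to a uniformly dense countable set of potentials in (1.2).

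(i) Take the cone $\xi_0=|x|^\delta$ with $\delta>0$. The quantity $\xi_0\,x\cdot\tau^\perp$ is constant along its geodesics. A suitable multiple of

$$F=|\xi_0\,x\cdot\tau^\perp|^{\delta(p-2)/(1+\delta)}$$

gives the intensity $\xi_0^{p-1}$. By (4.3) and uniform convexity, every minimizing sequence of $\mathcal E_\Pi$ converges to $\xi_0$ in $L^p$.

Approximate $\Pi$ weakly by finitely supported measures $\Pi_k$. By Morrey's inequality, the minimizers of $\mathcal E_{\Pi_k}$ are bounded in $L^p$, and $\mathcal E_{\Pi_k}\to\mathcal E_\Pi$ uniformly on bounded sets. These minimizers therefore converge to $|x|^\delta$, whose norm is less than $2$. Equicontinuity would pass to the family $(|x|^\delta)_{\delta>0}$, which is not equicontinuous at the origin.

(ii) Choose points $y_j\to0$ with $0<|y_j|<1/2$, and numbers $c_j>0$ with $\sum_jc_j\log|y_j|=-1/2$. The function

$$f=\max\Big(-1,\sum_jc_j\log|x-y_j|\Big)$$

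is subharmonic, with $f(y_j)=-1$ and $f(0)=-1/2$. It is everywhere the limit of its averages on small discs. Hence $\xi_*=e^f$ has no continuous representative.

Let $f_k\downarrow f$ be radial mollifications. The metrics $\xi_k=e^{f_k}$ are smooth, complete and of nonpositive curvature. With $F=1/(2\pi)$ they satisfy (4.3), for measures $\Pi_k$ of bounded mass. Let $\Pi$ be a weak limit of a subsequence. For continuous $\xi$, passing to the limit in (4.3) gives

$$\mathcal E_\Pi(\xi)\ge\tfrac12\|\xi-\xi_*\|_2^2-\tfrac12\|\xi_*\|_2^2 .$$

For $k'\ge k$ we have $d_{\xi_k}\ge d_{\xi_{k'}}$, and so $\int d_{\xi_k}d\Pi\ge\|\xi_*\|_2^2$. Thus $\mathcal E_\Pi(\xi_k)\to-\frac12\|\xi_*\|_2^2$, and the claim follows. □

## 5 Conclusion

Planar congestion equilibria with finitely many flows have a continuous metric, for every law satisfying (1.3). This covers the congestion problem computed by Subgradient Marching, away from its landmarks, and it determines the leading singularity at the interior landmarks.

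The modulus we obtain is logarithmic, and we do not know whether Hölder continuity holds. The proof uses the dimension two and the strict convexity of the penalty. It therefore leaves open both higher dimensions and the landscape design problem of [3], where $J=0$.
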